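# Entropy and the low rank approximation of delay kernel matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the rank needed to approximate a Gaussian kernel matrix of delay embedded data grows with the number $J$ of delays. For every invertible ergodic system and bounded observable, we show that the optimal trace norm error obeys a convolution law. It is a Poisson average of the errors for the zero entropy part of the observable, taken at ranks $r,r/J,r/J^2,\ldots$ The law holds along a single trajectory and requires no mixing assumption. It implies that an observable of positive entropy has no asymptotically exact approximation whose rank is polynomial in $J$ and small compared with the sample size. For K-systems we find the exact limiting error, together with the eigenvalues of the bistochastic normalization. Randomly pivoted Cholesky recovers these eigenvalues even when its trace norm error stays bounded away from zero.

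## 1. Introduction

Kernel methods for dynamical data often compare windows of consecutive measurements. Long windows are attractive because the resulting eigenvectors tend to separate timescales [5, 11, 12]. For long trajectories, the kernel matrix has to be compressed before these eigenvectors can be computed.

Vales and Giannakis [20] compress a Gaussian delay kernel by randomly pivoted Cholesky (RPC) and then decompose its bistochastic normalization. Their error bounds, like the trace error bounds for RPC itself [3, 8], are expressed through the sum of the trailing eigenvalues of the kernel matrix. The errors in their experiments are substantial. With 512 delays of Kuramoto–Sivashinsky data, ranks above 32,000 leave relative trace errors of 7.51% and 14.4%.

We ask which property of the dynamics determines this sum when the number of delays is large. The existing theory of delay kernels suggests the Koopman spectral measure of the observable. We show that this measure is insufficient, and that the relevant decomposition comes from entropy theory. The part of the observable orthogonal to all zero entropy factors has a universal effect on the required rank, which depends only on its variance.

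We first fix notation and recall the Pinsker factor. Section 2 states the convolution law and its consequences. Section 3 treats normalized kernels and RPC, and Section 4 gives two applications. We conclude in Section 5. Proofs are collected in Appendix A.

### 1.1. Delay kernels

The following is our only standing hypothesis.

**Assumption 1.1.** The map $T$ is an invertible, ergodic, measure preserving transformation of a Lebesgue probability space $(\Omega,\mu)$. The observable $f\colon\Omega\to\mathbb R$ is bounded and measurable.

Draw $\omega$ from $\mu$ and fix a bandwidth $\varepsilon>0$. For $0\le n,n'<N$, set
$$W_n=\bigl(f(T^{n+1}\omega),\ldots,f(T^{n+J}\omega)\bigr),\qquad K_{nn'}=\exp\Bigl(-\frac{|W_n-W_{n'}|^2}{\varepsilon J}\Bigr).$$
This is the kernel of [20] at one spatial point. We list eigenvalues as $\lambda_0\ge\lambda_1\ge\cdots$ and write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and trace norms. Since $\operatorname{tr}K=N$, the optimal relative error at a real rank parameter $r\ge0$ is
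$$e_f(r)=\min_{\operatorname{rank}A\le r}\frac{\|K-A\|_*}{N}=\frac1N\sum_{i\ge\lfloor r\rfloor}\lambda_i(K).$$
In particular, $e_f(r)=1$ for $r<1$. The sum of the $\lfloor s\rfloor$ largest singular values of $A$ is denoted by $\|A\|_{(s)}$. It is a seminorm, bounded by both $\|A\|_*$ and $\sqrt s\,\|A\|_F$.

Unless stated otherwise, limits are taken as $J\to\infty$ with $T$, $f$ and $\varepsilon$ fixed. The parameters $N,r,s,w$ are deterministic sequences indexed by $J$. Convergence of random quantities, including the notation $o(1)$, is in probability.

### 1.2. Pinsker factor

The Pinsker $\sigma$-algebra $\Pi$ is the largest invariant $\sigma$-algebra on which $T$ has zero Kolmogorov–Sinai entropy. When it is trivial, $T$ is called a *K-system*. We use the following classical result.

**Theorem 1.2** (Rokhlin and Sinai [19]; see also [13]). *There is a $\sigma$-algebra $\mathcal F_0$ such that the $\sigma$-algebras $\mathcal F_t=T^{-t}\mathcal F_0$, $t\in\mathbb Z$, increase with $t$, generate the full $\sigma$-algebra, and have intersection $\Pi$, all modulo null sets.*

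Let $f_\Pi=\mathbb E[f\mid\Pi]$, and let $f_{\rm pp}$ be the projection of $f$ onto the closed span of the Koopman eigenfunctions. Define
$$\theta=\frac2\varepsilon\|f-f_\Pi\|_{L^2}^2,\qquad \theta_c=\frac2\varepsilon\|f-f_{\rm pp}\|_{L^2}^2.$$
Eigenfunctions are $\Pi$-measurable, so $\theta\le\theta_c$. We have $\theta>0$ exactly when the factor generated by $f$ has positive entropy. We write
$$p_k=e^{-\theta}\frac{\theta^k}{k!},\qquad \tau_k(t)=e^{-t}\sum_{j>k}\frac{t^j}{j!}$$
for the Poisson weights and tails.

## 2. Delay kernel approximation

### 2.1. General dynamics

Our main result compares the kernel matrices of $f$ and $f_\Pi$ along the same trajectory.

**Theorem 2.1.** *If $1\le r\le N$ and $w\to\infty$, however slowly, then*
$$e_f(wr)-o(1)\;\le\;\sum_{k=0}^\infty p_k\,e_{f_\Pi}\!\bigl(r/J^k\bigr)\;\le\;e_f(r/w)+o(1).$$

To interpret the theorem, select an eigenvalue of $K$ with probability proportional to its size, and let $I_f\in\{1,\ldots,N\}$ be its position. Then $e_f(r)$ is the probability that $I_f>r$. Up to factors that are bounded in probability, $I_f$ has the distribution of
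$$\min\bigl(N,\;I_{f_\Pi}J^{Z}\bigr),$$
where $Z$ is an independent Poisson variable of mean $\theta$.

**Corollary 2.2.** *Let $k\ge0$ be an integer and $r\ge1$.*

1. *If $r=o(\min(J^{k+1},N))$, then $e_f(r)\ge\tau_k(\theta)-o(1)$.*
2. *If $r/J^k\to\infty$, then $e_f(r)\le\tau_k(\theta_c)+o(1)$.*
3. *If $\theta>0$ and $r=o(N)$, then $e_f(r)\to0$ if and only if $\log r/\log J\to\infty$.*

**Remark 2.3.**

1. The first two bounds coincide when $\theta=\theta_c$. This holds for every observable of the product of a K-system and an ergodic rotation. Examples include ergodic SRB measures of $C^2$ diffeomorphisms with no zero Lyapunov exponent [15]. The error then follows the staircase
$$e_f(r)\to\tau_k(\theta)\qquad\text{for }J^k\ll r\ll\min(J^{k+1},N).$$
2. In that case, suppose $k\ge1$, $N\ge J^k$ and $\tau_k(\theta)<\eta<\tau_{k-1}(\theta)$. The least rank with relative error $\eta$ has exact order $J^k$ in probability. For a K-system with $\varepsilon=\operatorname{Var}f$, we have $\theta=2$, $\tau_3\approx0.143$ and $\tau_4\approx0.053$. An error of 10% therefore requires rank of order $J^4$.
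3. If $\theta>0$ and $N$ grows polynomially in $J$, no approximation of rank $o(N)$ has vanishing relative error.

### 2.2. K-systems

For K-systems we can also resolve the descent from one step of the staircase to the next. The centered observable has an absolutely continuous spectral measure. We normalize its density $g\in L^1[0,1]$ by
$$\frac2\varepsilon\operatorname{Cov}(f,f\circ T^t)=\int_0^1e^{2\pi \mathrm it\nu}g(\nu)\,d\nu,$$
so that $\int g=\theta$. Let $\Lambda_k$ be the nonincreasing rearrangement of $g(\nu_1)\cdots g(\nu_k)$ on the simplex $0<\nu_1<\cdots<\nu_k<1$. We extend it by zero beyond $1/k!$. Its integral is $\theta^k/k!$.

**Theorem 2.4.** *Let $T$ be a K-system, $k\ge1$ and $N/J^k\to\infty$. For every $x>0$,*
$$e_f(xJ^k)\to\tau_k(\theta)+e^{-\theta}\int_x^\infty\Lambda_k(u)\,du.$$

The limit depends on $x$ through the power spectrum. Consequently, the factor $w$ cannot be removed from Theorem 2.1.

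### 2.3. Connection with earlier work

The closest dynamical result is due to Das and Giannakis [5], with a spatiotemporal version in [12]. They prove that delay kernel operators converge in operator norm to a limit that annihilates the continuous Koopman spectrum. This determines each eigenvalue of fixed index. For a K-system the limit has rank one, and accounts for only the fraction $e^{-\theta}$ of the trace. Our results locate the rest of the trace. Giannakis [11] studies the coherence of eigenfunctions for finite windows, in terms of eigenvalues and gaps that are taken as given.

Polynomial staircases are familiar in high dimensional statistics. El Karoui [7] treats the linear regime, and Ghorbani, Mei, Misiakiewicz and Montanari [10] obtain a staircase for kernel regression on spheres. Universality results appear in [6, 17]. These works use independent samples with independent coordinates, symmetry or concentration. Here the samples are overlapping windows of an arbitrary ergodic system.

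Merlevède and Peligrad [16] obtain limiting spectra without mixing rates for sample covariance matrices of independent copies of a regular process. We borrow their strategy of martingale approximation followed by replacement of one block at a time. Our feature space is Bargmann's [2], and the Taylor truncation behind Corollary 2.2(2) is standard; see [1].

Finally, the covering numbers of the windows grow exponentially under positive entropy and are bounded for discrete spectrum; see [9] for the symbolic setting. Kernel ranks at fixed accuracy grow at most polynomially, and their growth involves the variance $\theta$ in place of the value of the entropy.

## 3. Normalized kernels

Let $D=\operatorname{diag}(K1)$ and $Q=\operatorname{diag}(KD^{-1}1)$. The symmetric normalization and the bistochastic normalization of Coifman and Hirn [4] are
$$L=D^{-1/2}KD^{-1/2},\qquad P=G^\top G,\qquad G=Q^{-1/2}KD^{-1}.$$
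The entries of $K$ lie in $[\kappa,1]$, where $\kappa=\exp(-4\|f\|_\infty^2/\varepsilon)$. Hence $\kappa\le D_{nn}/N\le1$ and $\kappa\le Q_{nn}\le\kappa^{-1}$. The singular values of $L$ and $G$ are therefore within constant factors of those of $K/N$, and Corollary 2.2(3) applies to their trace norm errors as well.

Let $\tilde K$ be the output of RPC with $r$ pivots. The method of [20] diagonalizes the matrices $\tilde L$ and $\tilde P$ obtained by substituting $\tilde K$ for $K$ in all the formulas above.

**Lemma 3.1.** *If $r\to\infty$ and $1\le s=o(r)$, then*
$$e_f(r)\le\operatorname{tr}(K-\tilde K)/N\le e_f(s)+o(1).$$
*With probability tending to one, $\tilde D$ and $\tilde Q$ have positive diagonals, and*
$$\|L-\tilde L\|_{(s)}+\|G-\tilde G\|_{(s)}\to0.$$

Thus Theorem 2.1 and Corollary 2.2 also hold with the RPC error in place of $e_f$.

**Theorem 3.2.** *Under the hypotheses of Theorem 2.4, let $x>0$ be a continuity point of $\Lambda_k$ and let $i=\lfloor xJ^k\rfloor$. Then*
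$$J^k\lambda_i(L)\to\Lambda_k(x),\qquad J^{2k}\lambda_i(P)\to\Lambda_k(x)^2,\qquad J^k\sum_{j\ge i}\lambda_j(P)\to\int_x^\infty\Lambda_k(u)^2\,du.$$
*If $r/J^k\to\infty$, the first two limits also hold for $\tilde L$ and $\tilde P$.*

**Remark 3.3.**

1. The high probability bounds in [20, Section 3] require $\sqrt N\zeta<\min_nD_{nn}$, where $\zeta$ bounds the expected trace error. This forces $e_f(r)<N^{-1/2}$. When $\theta>0$ and $N$ is polynomial in $J$, the condition fails with probability tending to one for every $r=o(N)$.
2. The method is nevertheless accurate. For a K-system and $J^k\ll r\ll\min(J^{k+1},N)$, its relative trace error tends to $\tau_k(\theta)$. Meanwhile, $\lambda_i(\tilde P)/\lambda_i(P)\to1$ at the indices of Theorem 3.2 with $\Lambda_k(x)>0$.

## 4. Application

### 4.1. Signals with the same power spectrum

Let $f_1\in\{\pm1\}$ be the zeroth coordinate of the Rudin–Shapiro subshift. This system is ergodic and has zero entropy, and its coordinates are centered and uncorrelated [18]. Let $f_2$ be a bounded, centered, nonzero observable of a K-system.

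Consider $f=f_1+f_2$ on the product system. The Pinsker factor is the first component [13], so $f_\Pi=f_1$ and $\theta=2\|f_2\|_{L^2}^2/\varepsilon$. Put $\theta_1=2/\varepsilon$.

**Corollary 4.1.** *For this observable and $J^k\ll r\ll\min(J^{k+1},N)$,*
$$e_f(r)\to\tau_k(\theta)+p_k(1-e^{-\theta_1}).$$

For $k\ge1$, this limit lies strictly between the two bounds of Corollary 2.2. Replacing $f_1$ by independent fair signs leaves every autocovariance unchanged, but raises the limit to $\tau_k(\theta+\theta_1)$. Two signals with the same spectral measure can therefore require different powers of $J$ for the same accuracy. The example also shows that $f_\Pi$ and $\theta$ cannot be replaced by $f_{\rm pp}$ and $\theta_c$ in Theorem 2.1.

### 4.2. Spatiotemporal data

The vector valued spectral analysis used in [12, 20] pools the windows of observables $f_1,\ldots,f_M$, one for each grid point. The optimal relative error $e$ of the pooled matrix satisfies
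$$\frac1M\sum_{j=1}^Me_{f_j}(r)\le e(r)\le\frac1M\sum_{j=1}^Me_{f_j}(r/M).$$
This follows from the subspace formula (A.2) below. A common subspace is no better than the individual optimal subspaces, and the sum of the latter can serve as a common subspace.

For fixed $M$, Theorem 2.1 therefore holds for $e$ with its middle expression averaged over the grid. The obstruction in Corollary 2.2(3) appears as soon as one grid observable has positive entropy. We do not verify this hypothesis for the Kuramoto–Sivashinsky equation, or claim that the limits predict the particular percentages in [20].

## 5. Conclusion

We reduced the growth of the rank of Gaussian delay kernel matrices to the zero entropy case. The remaining part of the observable multiplies the index of a typical eigenvalue by a Poisson distributed power of $J$. For K-systems, this gives exact limits for the optimal error and for the bistochastic spectrum.

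Our results give no convergence rates. They also leave open which error profiles can occur at zero entropy, and what the exact RPC error is at ranks proportional to $J^k$.

## Appendix A. Proofs

Rescaling $f$, we assume $\varepsilon=2$. With $a_n=J^{-1/2}W_n$, we then have $K_{nn'}=e^{-|a_n-a_{n'}|^2/2}$. We call $a_n$ the scaled windows of $f$.

### A.1. Feature space

Let $\mathcal H$ be the Hilbert space of power series in $\xi\in\mathbb R^J$ with orthonormal basis $\xi^\alpha/\sqrt{\alpha!}$. Orthogonal changes of variables act unitarily on it. Let $\mathcal H_m$ be the subspace of polynomials of degree at most $m$, and put
$$\varphi(a)=\exp(a\cdot\xi-|a|^2/2).$$
Since $\langle(a\cdot\xi)^k,(b\cdot\xi)^k\rangle=k!(a\cdot b)^k$, we have
$$\langle\varphi(a),\varphi(b)\rangle=e^{-|a-b|^2/2},\qquad \|\varphi(a)-\varphi(b)\|\le|a-b|.$$
The projection $\varphi_m(a)$ onto $\mathcal H_m$ satisfies $\|\varphi(a)-\varphi_m(a)\|^2=\tau_m(|a|^2)$.

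The product of the basis elements with indices $\alpha,\beta$ is $\binom{\alpha+\beta}{\alpha}^{1/2}$ times the one with index $\alpha+\beta$. Cauchy–Schwarz and $\sum_{\alpha\le\gamma}\binom\gamma\alpha=2^{|\gamma|}$ show that multiplication has norm at most $2^{j/2}$ on tensors of total degree at most $j$. In particular,
$$\|\text{multiplication}\colon\mathcal H_m\otimes\mathcal H_m\to\mathcal H\|\le2^m.\tag{A.1}$$

For a family of vectors $v=(v_n)_{0\le n<N}$, define
$$S(v)=\frac1N\sum_nv_nv_n^\top,\qquad [v]^2=\operatorname{tr}S(v),\qquad [v]_s^2=\|S(v)\|_{(s)}.$$
The quantity $[v]_s$ is the maximum of $[\operatorname{proj}_Vv]$ over subspaces with $\dim V\le s$. It is a seminorm, and satisfies $[v]_s\le[v]$ and $[Av]_s\le\|A\|[v]_s$. As $S(\varphi(a))$ and $K/N$ have the same nonzero eigenvalues,
$$e_f(s)=1-[\varphi(a)]_s^2=\min_{\dim V\le s}\frac1N\sum_n\operatorname{dist}(\varphi(a_n),V)^2.\tag{A.2}$$
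The Lipschitz bound for $\varphi$ and stationarity now give, for any two observables,
$$\mathbb E\sup_s|e_f(s)-e_h(s)|\le2\|f-h\|_{L^2}.\tag{A.3}$$

### A.2. Decoupling

Throughout this subsection, $Y$ is an observable such that, for some $\ell\ge1$,
$$Y\text{ is bounded and }\mathcal F_0\text{-measurable},\qquad \mathbb E[Y\mid\mathcal F_{-\ell}]=0.\tag{A.4}$$
Implied constants may depend on $Y$. Let $y_n$ be its scaled windows, and set $C_n=\mathbb E[y_ny_n^\top\mid\Pi]$. Entries of $C_n$ at distance at least $\ell$ from the diagonal vanish. Therefore
$$\|C_n\|\le c/J,\qquad c=2\ell\|Y\|_\infty^2.\tag{A.5}$$

Fix an integer $B$. For $J\ge B$, split $\{1,\ldots,J\}$ into the blocks $(t_{b-1},t_b]$, where $t_b=\lfloor bJ/B\rfloor$. Write $y_{n,b}$ and $C_{n,b}$ for the restrictions to block $b$. Define
$$\psi_n=\prod_{b=1}^B(1+y_{n,b}\cdot\xi),\qquad \Gamma_n=\bigotimes_{b=1}^B(1\oplus C_{n,b}).$$
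Here we identify the polynomials of degree at most one in each block with $\bigotimes_b(\mathbb R\oplus\mathbb R^{t_b-t_{b-1}})$. The vector $\psi_n$ is the projection of $e^{y_n\cdot\xi}$ onto that space. Since $|y_{n,b}|^2=O(1/B)$ and $\tau_1(t)\le t^2/2$,
$$\|e^{y_n\cdot\xi}-\psi_n\|^2\le e^{|y_n|^2}\sum_b\tau_1(|y_{n,b}|^2)=O(1/B).\tag{A.6}$$

**Lemma A.1.** *Let $\chi_n$ be $\Pi$-measurable vectors of norm at most one in a finite dimensional Hilbert space, which may depend on $J$. If $B$ is fixed and $s=o(N)$, then*
$$\mathbb E\Bigl\|\frac1N\sum_n\chi_n\chi_n^\top\otimes(\psi_n\psi_n^\top-\Gamma_n)\Bigr\|_{(s)}\to0.$$

*Proof.* Put $\Psi_{n,b}=(1,y_{n,b})(1,y_{n,b})^\top$. By telescoping, the operator is a sum of $B$ terms. After reordering tensor factors, term $b$ is $N^{-1}\sum_nR_n\otimes\Delta_n$, where
$$R_n=\chi_n\chi_n^\top\otimes\bigotimes_{b'<b}\Psi_{n,b'}\otimes\bigotimes_{b'>b}(1\oplus C_{n,b'}),\qquad \Delta_n=\Psi_{n,b}-(1\oplus C_{n,b}).$$
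The operator $R_n$ is $\mathcal F_{n+t_{b-1}}$-measurable, and $\|R_n\|_*\le\exp(\|Y\|_\infty^2)$.

The corner entry of $\Delta_n$ is zero. Its border entries are $J^{-1/2}Y\circ T^{n+t}$, with $t$ in block $b$. Its entries at $(t-j,t)$ and $(t,t-j)$, for $j\ge0$, are $J^{-1}\gamma_j\circ T^{n+t}$, where
$$\gamma_j=Y\,(Y\circ T^{-j})-\mathbb E[Y\,(Y\circ T^{-j})\mid\Pi].$$
In each case we call $t$ the time of the entry. Fix $m\ge\ell$ and split $\Delta_n$ into three parts.

The first part consists of the entries with time $t\le t_{b-1}+m$. Bounding the trace norm by the sum of the absolute values of the entries gives $O(mJ^{-1/2}+m^2J^{-1})$.

The second part has the value $J^{-1}\mathbb E[\gamma_j\mid\mathcal F_{-m}]\circ T^{n+t}$ in each remaining entry off the border. This value vanishes for $j\ge\ell$, by (A.4). The expected trace norm of this part is therefore at most
$$\eta_m=2\sum_{j<\ell}\bigl\|\mathbb E[\gamma_j\mid\mathcal F_{-m}]\bigr\|_{L^1}.$$
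Since $\mathbb E[\gamma_j\mid\Pi]=0$, backward martingale convergence gives $\eta_m\to0$ as $m\to\infty$.

Call the third part $\Delta_n'$. Each of its nonzero entries has the form $\gamma\circ T^{n+t}$, where $t>t_{b-1}+m$, the function $\gamma$ is $\mathcal F_0$-measurable, and $\mathbb E[\gamma\mid\mathcal F_{-m}]=0$. The sum of $\|\gamma\|_\infty^2$ over all entries is $O(1)$.

For $n'\le n-m$, the variable $\langle R_n,R_{n'}\rangle_F\,(\gamma\circ T^{n'+t})$ is $\mathcal F_{n+t-m}$-measurable. It is thus orthogonal to $\gamma\circ T^{n+t}$. Expanding the squared Frobenius norm entry by entry leaves only pairs with $|n-n'|<m$, so
$$\mathbb E\Bigl\|\frac1N\sum_nR_n\otimes\Delta_n'\Bigr\|_F^2=O(m/N).$$

Altogether, the expected seminorm of term $b$ is
$$O\bigl(mJ^{-1/2}+m^2J^{-1}+\eta_m+\sqrt{ms/N}\bigr).$$
Let $J\to\infty$ and then $m\to\infty$. ∎

The next lemma says that each factor of $y_n\cdot\xi$ spreads a family over about $J$ times as many directions.

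**Lemma A.2.** *For $\chi$ and $s$ as in Lemma A.1 and fixed $k\ge0$,*
$$\bigl[\chi\otimes(y\cdot\xi)^k/k!\bigr]_s^2\le s\,(c/J)^k\|S(\chi)\|+o(1).$$

*Proof.* Let $\psi_n^{(k)}$ and $\Gamma_n^{(k)}$ be the parts of degree $k$. The operator $\Gamma_n^{(k)}$ is a direct sum of tensor products of $k$ matrices $C_{n,b}$, so its norm is at most $(c/J)^k$. Hence
$$0\preceq\frac1N\sum_n\chi_n\chi_n^\top\otimes\Gamma_n^{(k)}\preceq(c/J)^kS(\chi)\otimes I.$$
Compressing Lemma A.1 to degree $k$ gives the stated bound for $\chi\otimes\psi^{(k)}$. By (A.6), $\psi_n^{(k)}$ is within $O(B^{-1/2})$ of $(y_n\cdot\xi)^k/k!$. Since $B$ is arbitrary, the result follows. ∎

**Lemma A.3.** *Suppose $\|Y\|_{L^2}^2=\theta>0$ and fix $m$. Let $\chi^0,\ldots,\chi^m\in\mathcal H_m$ be $\Pi$-measurable with norms at most one. Uniformly in $n$ and in these vectors,*
$$\mathbb E\,\Biggl|\,\Bigl\|e^{-\theta/2}\sum_{k\le m}\frac{(y_n\cdot\xi)^k}{k!}\chi^k\Bigr\|^2-\sum_{k\le m}p_k\|\chi^k\|^2\Biggr|\to0.$$

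*Proof.* Write $y=y_n$. The mean ergodic theorem gives $|y|^2\to\theta$, uniformly in $n$ by stationarity. For $\chi\in\mathcal H_m$, expansion in the basis gives $\sum_t\|\partial_t\chi\|^2\le m\|\chi\|^2$. By (A.5),
$$\mathbb E\bigl[\|y\cdot\nabla\chi^k\|^2\mid\Pi\bigr]\le\|C_n\|\sum_t\|\partial_t\chi^k\|^2\le cm/J.$$

When $y\ne0$, rotate the variables so that $y\cdot\xi=|y|\xi_1$. Let $\chi^k_\circ$ be the part of $\chi^k$ that does not involve $\xi_1$. Then
$$\|\chi^k-\chi_\circ^k\|\le\|\partial_1\chi^k\|=\|y\cdot\nabla\chi^k\|/|y|\to0.$$
By (A.1), we may replace each $\chi^k$ by $\chi_\circ^k$ at a cost of $o(1)$. The polynomials $(y\cdot\xi)^k\chi_\circ^k/k!$ have distinct degrees in $\xi_1$. They are therefore orthogonal, and their squared norms are $|y|^{2k}\|\chi_\circ^k\|^2/k!$. This proves convergence in probability. All quantities are uniformly bounded, so the convergence holds in $L^1$. ∎

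### A.3. General dynamics

**Proof of Theorem 2.1.** If $\theta=0$, the claim follows from the monotonicity of $e_f$. Suppose $\theta>0$.

By Theorem 1.2 and martingale convergence, the bounded functions
$$Y^{(j)}=\mathbb E[f\mid\mathcal F_j]-\mathbb E[f\mid\mathcal F_{-j}]$$
converge to $f-f_\Pi$ in $L^2$. Each satisfies (A.4) after shifting the index of the filtration. Moreover, $f_\Pi+Y^{(j)}$ has Pinsker projection $f_\Pi$. In view of (A.3) and the $\ell^1$ continuity of the Poisson weights in $\theta$, it suffices to treat $f=f_\Pi+Y$ with $Y$ satisfying (A.4).

Let $z_n$ be the scaled windows of $f_\Pi$, so that $a_n=z_n+y_n$. Denote the sum in the theorem by $\Sigma$. Fix a degree $m$. Below, $\delta_m$ denotes deterministic quantities, independent of $J,N,r$, that tend to zero as $m\to\infty$.

*Splitting the zero entropy features.* For $k\le m$, let $V_k\subseteq\mathcal H_m$ be spanned by the leading $\lfloor r/J^k\rfloor$ eigenvectors of $S(\varphi_m(z))$. If that number exceeds $\dim\mathcal H_m$, take the whole space. Choose these subspaces $\Pi$-measurably, and write
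$$\varphi_m(z_n)=\chi'_{k,n}+\chi''_{k,n},\qquad \chi'_{k,n}\in V_k,\quad\chi''_{k,n}\perp V_k.$$
Since $\operatorname{tr}S(\varphi_m(z))\le1$,
$$\|S(\chi_k'')\|\le\frac1{\lfloor r/J^k\rfloor+1}\le\frac{J^k}{r}.\tag{A.7}$$
By (A.2), the numbers $[\chi_k'']^2$ and $1-[\chi_k']^2$ are both within $\delta_m$ of $e_{f_\Pi}(r/J^k)$.

*Splitting the full features.* Define
$$u_n'=e^{-\theta/2}\sum_{k\le m}\frac{(y_n\cdot\xi)^k}{k!}\chi'_{k,n},\qquad u_n''=e^{-\theta/2}\sum_{k\le m}\frac{(y_n\cdot\xi)^k}{k!}\chi''_{k,n}.$$
We have the exact identity
$$\varphi(a_n)=e^{-y_n\cdot z_n-|y_n|^2/2}\,e^{y_n\cdot\xi}\varphi(z_n).$$
The mean ergodic theorem gives $y_n\cdot z_n\to\mathbb E[Yf_\Pi]=0$ and $|y_n|^2\to\theta$ in $L^2$, uniformly in $n$.

In the expansion of $e^{y_n\cdot\xi}\varphi(z_n)$, the term of degree $k$ in $y_n\cdot\xi$ and degree $j$ in $z_n\cdot\xi$ has norm at most $(\sqrt2|y_n|)^k(\sqrt2|z_n|)^j/\sqrt{k!j!}$. The windows are bounded, so this double series converges uniformly. Consequently,
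$$[\varphi(a)-u'-u'']\le\delta_m+o(1).\tag{A.8}$$
Averaging Lemma A.3 over $n$ gives
$$\bigl|[u'']^2-\Sigma\bigr|+\bigl|[u']^2-(1-\Sigma)\bigr|\le\delta_m+o(1).\tag{A.9}$$

*The first inequality.* Homogeneous polynomials of degree $k$ form a space of dimension at most $J^k$. All the vectors $u_n'$ therefore lie in one subspace of dimension at most
$$\sum_{k\le m}J^k\dim V_k\le(m+1)r.$$
Eventually $w\ge m+1$. Equations (A.2), (A.8) and (A.9) then give
$$e_f(wr)\le[\varphi(a)-u']^2\le\Sigma+\delta_m+o(1).$$

*The second inequality.* Since $r/w=o(N)$, Lemma A.2 applies with $s=r/w$. Together with (A.1) and (A.7), it yields
$$[u'']_{r/w}\le2^m\sum_{k\le m}(c^k/w)^{1/2}+o(1)=o(1).$$
It follows that
$$1-e_f(r/w)=[\varphi(a)]_{r/w}^2\le\bigl([u']+\delta_m+o(1)\bigr)^2\le1-\Sigma+\delta_m+o(1).$$
Letting $m\to\infty$ proves both inequalities. ∎

**Proof of Corollary 2.2.** For part 1, apply Theorem 2.1 at rank $R=\min(J^{k+1}/2,N)$ with $w=R/r$. Every term with $j>k$ has $e_{f_\Pi}(R/J^j)=1$.

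For part 2, fix $\delta>0$. Choose a real finite combination $h$ of Koopman eigenfunctions with $\|f-h\|_{L^2}^2\le\theta_c+\delta$. The windows of $h$ lie in a subspace $U\subseteq\mathbb R^J$ whose dimension is bounded independently of $J$.

Consider the polynomials of degree at most $m$ in the variables of $U$ and at most $k$ in those of $U^\perp$. For fixed $h$ and $m$, they form a space of dimension $O(J^k)$. Since $\varphi(a_n)$ factors over $U\oplus U^\perp$, its squared distance from this space is at most
$$\tau_m(\|f\|_\infty^2)+\tau_k(|b_n|^2),$$
where $b_n$ is the scaled window of $f-h$. The mean ergodic theorem and (A.2) give
$$e_f(r)\le\tau_m(\|f\|_\infty^2)+\tau_k(\theta_c+\delta)+o(1).$$
Let $m\to\infty$ and $\delta\to0$.

For part 3, sufficiency follows from part 2 with arbitrarily large $k$. Conversely, if $r\le J^k$ along a subsequence, part 1 bounds the error along it below by $\tau_k(\theta)-o(1)$, and $\tau_k(\theta)>0$. ∎

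**Proof of Corollary 4.1.** The Rudin–Shapiro sequence is generated from the words $A_0=B_0=(1)$ by the concatenations $A_{j+1}=(A_j,B_j)$ and $B_{j+1}=(A_j,-B_j)$. Each aligned block of length $2^j$ is one of the four words $\pm A_j,\pm B_j$. Choosing $J\le2^j<2J$ shows that there are at most $32J$ distinct windows. Thus $e_{f_1}(s)=0$ for $s\ge32J$.

The trigonometric polynomials of these words satisfy $|A_j|^2+|B_j|^2=2^{j+1}$. By dyadic decomposition, the trigonometric polynomial of any subword of length $m$ is $O(\sqrt m)$. The $N\times J$ Hankel matrix of windows therefore has operator norm $O(\sqrt{N+J})$. For the scaled windows $z_n$, this gives
$$\|S(z)\|=O\bigl(1/\min(J,N)\bigr).$$

Let $K^0$ be the kernel matrix of $f_1$. Since $|z_n|^2=\theta_1$, we have $|K^0_{nn'}-e^{-\theta_1}|\le|z_n\cdot z_{n'}|$. Hence
$$N^{-2}\|K^0-e^{-\theta_1}11^\top\|_F^2\le\|S(z)\|_F^2\le\theta_1\|S(z)\|.$$
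It follows that $e_{f_1}(s)\to1-e^{-\theta_1}$ when $1\le s=o(\min(J,N))$.

Throughout the stated range of $r$, the sum in Theorem 2.1 thus tends to $\tau_k(\theta)+p_k(1-e^{-\theta_1})$. Apply that theorem at ranks $r/w$ and $rw$, with $w\to\infty$ slowly enough that both remain in this range. ∎

### A.4. K-systems and normalized kernels

**Proof of Theorem 2.4.** Subtracting the mean of $f$ does not change $K$, so assume $f$ is centered. The spectral measures of centered observables $f$ and $h$ differ in total variation by at most $\|f-h\|_{L^2}(\|f\|_{L^2}+\|h\|_{L^2})$. Also, $\int_0^x\Lambda_k$ is the supremum of the integrals of $g^{\otimes k}$ over subsets of the simplex of measure at most $x$. The claimed limit is therefore continuous in $f\in L^2$. As before, we may assume that $f=Y$ satisfies (A.4). Then $g$ is a trigonometric polynomial.

Since $\Pi$ is trivial, $\Gamma_n=\Gamma$ is deterministic and independent of $n$. For $r=xJ^k$, Lemma A.1 and (A.6) give
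$$1-e_f(r)=e^{-\theta}\|\Gamma\|_{(r)}+O(B^{-1/2})+o(1).$$
Fix $B\ge k$ and decompose $\Gamma$ by degree. A part of degree $j<k$ has dimension $o(r)$ and trace tending to $\binom Bj(\theta/B)^j$. Parts of degree greater than $k$ have operator norm $o(1/r)$.

The part of degree $k$ is a direct sum of $\binom Bk$ tensor products. Each factor is $J^{-1}$ times a Toeplitz matrix with symbol $g$ and size asymptotic to $J/B$. By Szegő's theorem [14], the empirical eigenvalue distribution of such a Toeplitz matrix converges to the law of $g(\nu)$ for uniform $\nu$. Its eigenvalues lie in $[0,\|g\|_\infty]$. With $\beta=k!\binom BkB^{-k}$, we obtain
$$\|\Gamma\|_{(r)}\to\sum_{j<k}\binom Bj(\theta/B)^j+\beta\int_0^{x/\beta}\Lambda_k(u)\,du.$$
As $B\to\infty$, this tends to
$$F(x)=\sum_{j<k}\frac{\theta^j}{j!}+\int_0^x\Lambda_k(u)\,du.\tag{A.10}$$
Thus $e_f(r)\to1-e^{-\theta}F(x)$, which is the stated limit. ∎

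**Proof of Lemma 3.1.** Condition on the trajectory, and let $E_j$ be the residual after $j$ pivots. RPC chooses index $n$ with probability $(E_j)_{nn}/\operatorname{tr}E_j$ and subtracts $E_j(:,n)E_j(:,n)^\top/(E_j)_{nn}$. It stops if the residual vanishes. As in [3], for $E_j\ne0$,
$$\mathbb E[\operatorname{tr}E_j-\operatorname{tr}E_{j+1}\mid E_j]=\frac{\|E_j\|_F^2}{\operatorname{tr}E_j}\ge\frac{\|E_j\|_F^2}{N}.$$
The residuals decrease in the positive semidefinite order, so their Frobenius norms decrease. Summing over $j$ shows that $E=E_r$ and $\delta=\|E\|_F/N$ satisfy $\mathbb E\delta^2\le1/r$. Since $0\preceq E\preceq K$,
$$e_f(r)\le\operatorname{tr}E/N\le\sqrt s\,\delta+e_f(s).$$
This proves the first assertion.

For any vector $v$, positive semidefiniteness gives
$$|(Ev)_n|\le(E_{nn}\,v^\top Ev)^{1/2}\le N\sqrt\delta\,\|v\|_\infty.$$
Thus $\|D-\tilde D\|\le N\sqrt\delta$. For $\delta$ small in terms of $\kappa$, the identity
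$$(Q-\tilde Q)1=K(D^{-1}-\tilde D^{-1})1+E\tilde D^{-1}1$$
then gives $\|Q-\tilde Q\|=O(\sqrt\delta)$. Both approximate diagonals are therefore positive with probability tending to one.

Replacing $D,Q$ by $\tilde D,\tilde Q$ changes $L$ and $G$ by $O(\sqrt\delta)$ in trace norm. Subsequently replacing $K$ by $\tilde K$ changes them by $O(\delta)$ in Frobenius norm. The total change in $\|\cdot\|_{(s)}$ is $O(\sqrt\delta+\sqrt s\,\delta)=o(1)$. ∎

**Proof of Theorem 3.2.** Center $f$. Lemma A.2 with $k=s=1$ and $\chi_n=1$, followed by $L^2$ approximation, gives $[a]_1\to0$. Hence
$$N^{-2}\sum_{n,n'}(a_n\cdot a_{n'})^2\le[a]_1^2[a]^2\to0.$$
Since $|a_n|^2\to\theta$, the entries of $K$ tend to $e^{-\theta}$ in mean square over $n,n'$. They lie in $[\kappa,1]$, so $D_{nn}/N\to e^{-\theta}$ and $Q_{nn}\to1$ in mean square over $n$.

For any diagonal matrix $\Delta$,
$$\|\Delta K/N\|_*\le\|\Delta(K/N)^{1/2}\|_F\,\|(K/N)^{1/2}\|_F=\Bigl(\frac1N\sum_n\Delta_{nn}^2\Bigr)^{1/2}.$$
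Applying this to each normalizing factor yields
$$\|L-e^\theta K/N\|_*+\|G-e^\theta K/N\|_*\to0.$$
By Theorem 2.4, both $\|L\|_{(xJ^k)}$ and $\|G\|_{(xJ^k)}$ tend to the function $F(x)$ in (A.10), for every $x>0$. Lemma 3.1 gives the same limits for $\tilde L$ and $\tilde G$ when $r/J^k\to\infty$.

The singular value of index $\lfloor xJ^k\rfloor$ lies between the averages of about $hJ^k$ singular values on either side of it. After multiplication by $J^k$, these averages converge to the left and right difference quotients of $F$. Letting $h\to0$ gives the limit $\Lambda_k(x)$. The eigenvalues of $P$ and $\tilde P$ are the squared singular values of $G$ and $\tilde G$, so all the pointwise limits follow.

Finally, monotonicity turns these limits into convergence of the rescaled sum over $i\le j<x'J^k$ to $\int_x^{x'}\Lambda_k^2$, for each fixed $x'>x$. The remaining terms satisfy
$$J^k\sum_{j\ge x'J^k}\lambda_j(P)\le\frac{\|G\|_*^2}{x'}\le\frac{1}{\kappa^3x'}.$$
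Letting $x'\to\infty$ proves the third limit. ∎
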